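# The Number of Comparisons Needed for Universal Coding in Order Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that an unknown distribution on $n$ symbols is accessible only through noiseless, adaptively chosen comparisons of two symbol probabilities, and that one symbol is then to be coded, with real-valued code lengths. It will be shown how the minimax redundancy depends on the number of comparisons. With $n-1$ deterministic comparisons it is $\frac12\ln n-\frac12\ln\ln n+O(1)$. It comes within $o(1)$ of the value for a sorted alphabet if and only if the number of comparisons beyond $n$ grows faster than $n/(\ln n\ln\ln n)$. If the redundancy is averaged over the coins of a randomized strategy, $n-1$ comparisons already achieve this. If the knowledge gained must be expressed as a co-tree, $O(n)$ comparisons save only a bounded number of nats.

**Index terms**—Universal code, order model, co-tree, comparison complexity, adversary.

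## I. INTRODUCTION

Let $A$ be an alphabet with $n\ge2$ symbols and $\Lambda$ a partial order on $A$. The *order model* $\mathcal P(\Lambda)$ consists of the distributions $P$ with $P(a)\ge P(b)$ whenever $a<b$. Its *minimax redundancy* is
$$R(\Lambda)=\min_Q\max_{P\in\mathcal P(\Lambda)}D(P\|Q),$$
where the predictor $Q$ corresponds to the code lengths $\ln(1/Q(a))$. We put $Z(\Lambda)=e^{R(\Lambda)}$.

Petersen and Topsøe [1] determine the optimal predictor when $\Lambda$ is a *co-tree*, that is, when each node has at most one immediate successor. They mention, following Ryabko, that such orders arise when one knows which of two species is more frequent without knowing the frequencies. In their work the order is given. We ask what it costs to obtain it: *how many comparisons are needed to reach a prescribed redundancy?*

Assume that there is a hidden *ranking*, a bijection $\sigma:A\to\{1,\dots,n\}$, and that $P$ is non-increasing in the rank. A *comparison* of two symbols reveals which has the smaller rank. This symbol *wins* and the other *loses*. The answers generate an order $\Lambda$ whose linear extensions are the rankings still possible. Thus $\mathcal P(\Lambda)$ is the set of distributions still possible, and the minimal nodes are the undefeated symbols.

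By $R(n,m)$ we denote the least value of $R(\Lambda)$ that a deterministic adaptive strategy can guarantee with at most $m$ comparisons.

We shall work with unnormalized predictors, as in the relativization of [1]. A set is *hereditary* if it contains all predecessors of its members. A positive function $q$ on $A$ is an *admissible weight* if
$$\sum_{a\in I}\ln q(a)\ge-|I|\ln|I|\tag{1}$$
for every non-empty hereditary set $I$. We write $q(I)=\sum_{a\in I}q(a)$, and $U_I$ for the uniform distribution on $I$.

**Proposition 1.1:** $Z(\Lambda)$ is the minimum of $q(A)$ over all admissible weights.

*Proof:* The upper level sets of any $P\in\mathcal P(\Lambda)$ are hereditary. Hence the model is the convex hull of the $U_I$ with $I$ hereditary, and by convexity only these need be considered. The inequality $D(U_I\|Q)\le\ln z$ is (1) for $q=zQ$. ∎

For the linear order, Ryabko [2] found the optimal weights
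$$w_i=\frac{(i-1)^{i-1}}{i^i}=\exp\Big(-\int_{i-1}^i(1+\ln x)\,dx\Big).\tag{2}$$
They decrease and satisfy $w_1\cdots w_s=s^{-s}$, $1/(ei)\le w_i\le1/i$ and $iw_i\to1/e$. Put
$$Z_n=w_1+\dots+w_n,\qquad R_n=\ln Z_n=\ln\ln n-1+o(1).$$
Note that $Z_n\ge e^{-1}\ln(n+1)$. Sorting thus lowers the redundancy from $\ln n$ to $R_n$.

The next result is a variant of the stability inequality obtained in [1] from the compensation identity.

**Proposition 1.2:** If $q$ is admissible and $a_1,\dots,a_n$ is a linear extension of $\Lambda$, then
$$\sum_{i=1}^n\Big(\sqrt{q(a_i)}-\sqrt{w_i}\Big)^2\le q(A)-Z_n.\tag{3}$$

*Proof:* By (1), the partial sums of $\ln(q(a_i)/w_i)$ are non-negative. As $w$ decreases, summation by parts gives $\sum w_i\ln(q(a_i)/w_i)\ge0$. Since $\ln x\le2(\sqrt x-1)$, it follows that $\sum\sqrt{w_iq(a_i)}\ge Z_n$, which is (3). ∎

An admissible weight stays admissible when relations are added, and when it is restricted to a hereditary set. Therefore (3) gives
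$$q(I)\ge Z_{|I|}\quad\text{for hereditary }I.\tag{4}$$
In particular, minimal nodes have weight at least 1. Admissible weights for the orders induced on the parts of a partition of $A$ combine to an admissible weight on $A$, because $x\ln x$ is superadditive.

We call $Z(\Lambda)-Z_n$ the *excess* of $\Lambda$. By $C(n,\Delta)$ we denote the least number of comparisons with which a deterministic strategy can guarantee excess at most $\Delta$. Our main results, Theorems 3.1 and 5.1, state that, for large $n$,
$$C(n,\Delta)=\begin{cases}\dfrac n2\log_2\dfrac1{\Delta+n^{-2}}+O(n),&0\le\Delta\le2,\\[3mm] n-\Delta+\Theta\Big(\dfrac n{\Delta\ln\Delta}+\sqrt{\dfrac n{\ln n}}\Big),&2\le\Delta\le n/2,\end{cases}$$
with absolute implied constants. Theorem 2.1 treats strategies which must deliver a co-tree. Theorem 6.1 treats randomized strategies, with the redundancy averaged over the coins. Table I lists some consequences.

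| Comparisons | Deterministic, co-trees | Deterministic, all orders | Randomized |
|---|---|---|---|
| $\alpha n$ | $\ln n+O(1)$ | $\ln n+O(1)$ | $(1-\alpha)\ln n+O(1)$ |
| $n-1$ | $\ln n+O(1)$ | $\frac12\ln n-\frac12\ln\ln n+O(1)$ | $R_n+o(1)$ |
| $n+n^\gamma$ | $\ln n+O(1)$ | $(1-\gamma)\ln n-\ln\ln n+O(1)$ | $R_n+o(1)$ |
| $n+n/\ln n$ | $\ln n+O(1)$ | $R_n+o(1)$ | $R_n+o(1)$ |

*Table I. Optimal redundancy, for fixed $0<\alpha<1$ and $\frac12<\gamma<1$.*

Three classical facts about comparisons will be used.

- Any $h$ symbols can be sorted with at most $h\log_2h$ comparisons [3].
- The $k$ best of $h$ symbols can be identified with $O(h)$ comparisons [4].
- The $k$ best symbols in a union of $y$ sorted lists can be identified with $O(y\ln(2+k/y))$ comparisons [5], see also [6].

Earlier work on ordered sources, whether for single symbols [1], [2], [7] or for sequences [8], [9], takes the order as known. We are not aware of previous results on the trade-off studied here.

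The closest algorithmic problem is the production of a prescribed partial order. Its cost was determined up to constant factors and a linear term by Yao [10], and up to lower-order terms and $O(n)$ by Cardinal et al. [11]. Here the order is ours to choose, and an error of $O(n)$ would hide the main phenomenon: $R(n,m)$ falls from $(1-o(1))\ln n$ to $R_n+o(1)$ between $m=n-n/\ln n$ and $m=n+n/\ln n$.

Several techniques are borrowed. The counting argument of Section III follows the lower bound for approximate sorting by Giesen, Schuberth and Stojaković [12], and the presorted lists used there come from multiple selection [13]. Selection among representatives of blocks occurs in [5]. The distinction between first and repeated defeats is standard in adversary arguments for selection [3], [14].

## II. THE COST OF A CO-TREE

Co-trees are natural targets, since their universal codes are known exactly. Define $R_{\rm co}(n,m)$ like $R(n,m)$, except that the strategy must finally name a co-tree on $A$, not necessarily connected, all of whose relations follow from the answers. It is charged the minimax redundancy of this co-tree.

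**Theorem 2.1:** Uniformly for $0\le\mu=m/n\le\log_2n$,
$$R_{\rm co}(n,m)=\ln n-\mu\ln2+\ln(1+\mu)+O(1).$$

*Proof:* Put $h=\lfloor2^\mu\rfloor$, divide $A$ into $\lceil n/h\rceil$ groups of at most $h$ symbols, and sort each group. This takes at most $m$ comparisons and gives a co-tree with
$$Z\le\lceil n/h\rceil Z_h\le4n2^{-\mu}(1+\mu).$$

Conversely, for any strategy, some sequence of answers is shared by at least $n!/2^m$ rankings. Consider the co-tree named after these answers, and let $N(a)$ be the size of its left section $\{b:b\le a\}$. A co-tree has $n!/\prod_aN(a)$ linear extensions [3, Section 5.1.4]. Hence $\sum_a\ln N(a)\le m\ln2$.

Let $F(j)$ be the number of nodes with $N(a)\le j$. These nodes form a disjoint union of left sections. By (4), a section of size $\ell\le j$ has weight at least $Z_\ell\ge\ell Z_j/j$. Thus $F(j)/j\le Z/Z_j$.

Put $x=\lceil e2^\mu\rceil$ and sum the inequality $\ln N(a)\ge\ln x-\sum_{N(a)\le j<x}1/j$ over all nodes. This gives
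$$m\ln2\ge n\ln x-Z\sum_{j<x}\frac1{Z_j}\ge m\ln2+n-Z\cdot O\Big(\frac x{\ln x}\Big).$$
Therefore $Z=\Omega(n\ln x/x)=\Omega(n2^{-\mu}(1+\mu))$. ∎

With co-trees, then, each bit saved costs about one comparison per symbol.

## III. CLOSE TO THE LINEAR ORDER

A *layer* is a set of symbols with consecutive ranks.

**Lemma 3.1:** For integers $1\le y\le\ell$, any $\ell$ symbols can be split into an ordered sequence of layers, each of size at most $y$, with $\ell\log_2(\ell/y)+O(\ell)$ comparisons.

*Proof:* Distribute the symbols into $y$ lists of length at most $\lceil\ell/y\rceil$ and sort these, at a cost of at most $\ell\log_2(2\ell/y)$. Split the set at its median, split the two parts at their medians, and continue for $d_0=\lceil\log_2(\ell/y)\rceil$ generations. The final parts have size at most $y$.

Generation $d<d_0$ has at most $2^d$ parts. Each has size at most $y2^{d_0-d}$ and is a union of at most $y$ sorted lists, so splitting it costs $O(y(d_0-d))$. The total for all splits is $O(y2^{d_0})=O(\ell)$. ∎

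**Theorem 3.1:** Uniformly for $0\le\Delta\le2$,
$$C(n,\Delta)=\frac n2\log_2\frac1{\Delta+n^{-2}}+O(n).$$

*Proof:* We begin with the lower bound. By (2), $\ln(w_i/w_{i+1})\ge\ln(1+1/i)\ge1/n$ for $i<n$. Hence
$$\sqrt{w_i}-\sqrt{w_{i+1}}\ge\tfrac12\sqrt{w_{i+1}}\,\ln\frac{w_i}{w_{i+1}}\ge\frac1{2\sqrt e\,n^{3/2}}.$$
Let $\sigma$ and $\tau$ be linear extensions of an order with excess at most $\Delta$. By (3) and the triangle inequality, $\sum_a(\sqrt{w_{\sigma(a)}}-\sqrt{w_{\tau(a)}})^2\le4\Delta$. So $\sum_a(\sigma(a)-\tau(a))^2\le16e\Delta n^3$, and
$$\sum_a|\sigma(a)-\tau(a)|\le n\lambda,\qquad\lambda=1+7n\sqrt\Delta.$$
The number of vectors in $\mathbb Z^n$ of $\ell_1$-norm at most $n\lambda$ is at most
$$e^n\Big(\sum_{j\in\mathbb Z}e^{-|j|/\lambda}\Big)^n\le(3e\lambda)^n.$$
This bounds the number of rankings behind any sequence of answers. A strategy with $m$ comparisons therefore has $2^m\ge n!/(3e\lambda)^n\ge(n/(3e^2\lambda))^n$. As $\lambda/n\le8\sqrt{\Delta+n^{-2}}$, the lower bound follows.

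For the upper bound, sort if $\Delta\le n^{-2}$. Otherwise put $\delta=\Delta/4$ and $n_j=\lfloor n/2^j\rfloor$. Repeated selection separates the rank intervals $(n_{j+1},n_j]$ with $O(n)$ comparisons. The interval with $n_{j+1}=0$ is a singleton. To each of the others apply Lemma 3.1, with
$$\ell_j=n_j-n_{j+1},\qquad y_j=\max\Big(1,\Big\lfloor\sqrt{\delta n_{j+1}^3/n}\Big\rfloor\Big).$$
Since $n_{j+1}\le\ell_j\le2n_{j+1}$ and $n_{j+1}\ge n/2^{j+2}$, we have $1\le\ell_j/y_j\le8\sqrt{2^j/\delta}$. The total cost is thus at most $\frac n2\log_2(1/\Delta)+O(n)$. Each resulting layer, with ranks $(u,v]$, satisfies
$$v-u=1\quad\text{or}\quad(v-u)^2\le\delta u^3/n.\tag{5}$$

Put $f(x)=x\ln x-\delta x^2/n$, and give each symbol of this layer the weight
$$q=\exp\Big(-\frac{f(v)-f(u)}{v-u}\Big).$$
A hereditary set $I$ of size $s\in(u,v]$ consists of the earlier layers and a part of this one. So $-\sum_{a\in I}\ln q(a)$ is the value at $s$ of the chord of $f$ over $[u,v]$. If $s=v$, this is $f(s)\le s\ln s$. Otherwise, by (5) and $f''\le1/u$, it is at most
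$$f(s)+\frac{(v-u)^2}{8u}\le f(s)+\frac{\delta u^2}{8n}\le s\ln s.$$
Hence $q$ is admissible. The arithmetic–geometric mean inequality on each layer gives
$$q(A)\le\sum_{i=1}^ne^{f(i-1)-f(i)}=\sum_{i=1}^nw_ie^{\delta(2i-1)/n}\le\sum_{i=1}^nw_i\Big(1+\frac{4\delta i}n\Big)\le Z_n+\Delta.\qquad∎$$

## IV. SHIELDS AND THE TOURNAMENT STRATEGY

An undefeated symbol costs a full unit of weight. A strategy with about $n$ comparisons must therefore spend nearly all of them on defeating nearly every symbol once. The aim is to arrange that most symbols nevertheless acquire many common predecessors. A little extra weight on these predecessors, which we call a *shield*, then allows the other weights to be small.

**Lemma 4.1 (shielding):** Let $\emptyset\ne S\subsetneq B$ and $\rho=|B|/|S|$. Put
$$r=u(1_B+\rho1_S),\qquad u=\frac1{e|S|\ln\rho}.$$
Then $r(B)=2\rho/(e\ln\rho)$, and $r$ satisfies (1) for every $I$ with $S\subseteq I\subseteq B$.

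*Proof:* The first claim is immediate. Since $x\ln(ux)\ge-1/(eu)$ for $x>0$,
$$\sum_{a\in I}\ln r(a)+|I|\ln|I|\ge|S|\ln\rho+|I|\ln(u|I|)\ge0.\qquad∎$$

The obvious shield consists of the $t$ best symbols. However, for $2\le t=o(n)$, selecting the symbol of rank $t$ takes $\Omega(t\ln(n/t))$ comparisons beyond $n$ in the worst case [15]. We avoid the logarithm by using a sequence of shields, each made of the winners of small tournaments.

**Proposition 4.1:** Let $b$ be a power of two with $2\le b\le n^{2/3}$. With $n+O(n/b)$ comparisons one can find a set $A^*\subseteq A$ and a function $r\ge0$ on $A$ such that:

1. $|A^*|\le\max(2n/b^2,\,4b^2/n)$;
2. $r(A)\le9b/\ln b$ and $\max r\le(2b^2/n)\cdot9b/\ln b$;
3. if, after any further comparisons, $q$ is admissible for the order induced on $A^*$ and is extended by zero, then $q+r$ is admissible on $A$.

*Proof:* Enlarge $A$ to a set $A_0$ whose size $n'<2n$ is a power of two, by adding dummies at the end of the ranking in a known order. Comparisons involving dummies are free.

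Divide $A_0$ into blocks of size $b$ and play a balanced knockout tournament in each. No symbol loses twice, so this costs at most $n$. We now know the winner of every block, of its two halves, of their halves, and so on.

At stage $j$ we have a set $A_j$ consisting of $k_j=n'/(b2^j)$ blocks of size $b_j=b/2^j$. As long as $k_j\ge4$ and $b_j\ge2$, we do the following.

- Select the set $S_j$ of the $k_j/4$ best block winners.
- Let $A_{j+1}$ be the union of their blocks, and split each of these into its two halves.

The selections cost $\sum_jO(k_j)=O(n/b)$. At the final stage $J$, either $b_J=1$ and $|A_J|=n'/b^2$, or $k_J=2$ and $|A_J|=4b^2/n'$. Thus $A^*=A_J\cap A$ satisfies the first claim.

Let $r_j$ be the function of Lemma 4.1 for $S_j\subset A_j$, for which $\rho=4b_j$. Let $r$ be the restriction of $\sum_{j<J}r_j$ to $A$. The masses $r_j(A_j)=8b_j/(e\ln(4b_j))$ decrease with ratio at most $2/3$, so their sum is at most $24b/(e\ln(4b))\le9b/\ln b$. Also, $\max r_j\le r_j(A_j)/|S_j|$ and $|S_j|=n'b_j/(4b^2)\ge n/(2b^2)$. This proves the second claim.

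Let $I\subseteq A$ be hereditary. If $I\subseteq A^*$, then (1) holds already for $q$. Otherwise, take the least $j$ with $I\not\subseteq A_{j+1}$. Then $I\subseteq A_j$, and $I$ meets a block whose winner is not in $S_j$. All members of $S_j$ precede this winner, and hence the whole block. So $S_j\subseteq I$, and (1) holds already for $r_j$. ∎

## V. THE ADVERSARY AND THE MAIN TRADE-OFF

We now show that the tournament strategy is optimal up to a constant factor in the second-order term. A *repeated defeat* is a comparison whose loser has lost before. We may assume that a strategy never asks a question whose answer is implied by earlier answers. Either answer is then consistent with some ranking.

**Lemma 5.1 (adversary):** Let $b>1$. Any deterministic strategy can be answered so that, with $K$ the number of repeated defeats, $A$ is finally partitioned into

- a hereditary set $E$ with $|E|\le n/b$,
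- a set of at most $Kb$ *discarded* symbols, and
- *clusters* $T$, each with $|T|<b$ and with $E\cup T$ hereditary.

Moreover, each cluster is either *bound*, meaning that it contains no minimal node, or *free*, meaning that it is hereditary and contains exactly one minimal node.

*Proof:* At any time a symbol is *elite* (in $E$), discarded or *ordinary*. The ordinary symbols are arranged in rooted trees, the clusters. Initially all symbols are ordinary singletons. A comparison is answered by the first applicable rule.

1. If one of the two symbols is discarded, a discarded one loses. If both are elite, an arbitrary one loses.
2. If one of them is ordinary and has lost before, such a symbol loses. It is discarded together with its descendants in its cluster.
3. If one of them is elite, the other, which is an undefeated root, loses.
4. Otherwise both are undefeated roots. One wins, and the loser becomes its child. If the merged cluster has at least $b$ symbols, the winner becomes elite and the subtrees of its children become separate clusters.

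Each rule preserves the following properties. Clusters have fewer than $b$ symbols. Elite symbols have lost only to elite symbols. An ordinary non-root has lost exactly once, to its parent. A root has lost at most once, and then to an elite symbol.

A set is hereditary when it contains every symbol which has beaten one of its members. The claims about hereditary sets follow, a cluster being free if its root is undefeated and bound otherwise.

Each use of rule 2 is a repeated defeat and discards fewer than $b$ symbols. Each promotion in rule 4 involves at least $b$ symbols, none of which ever again belongs to a cluster with an undefeated root. Hence there are at most $n/b$ promotions. ∎

The next lemma is a converse to shielding. It limits what a small set of common predecessors can achieve.

**Lemma 5.2:** Let $q$ be admissible with $q(A)\le Z_n+\Delta$, where $\Delta\ge2$, and put $L=2\ln(1+\sqrt{e\Delta})$. Let $t$ be a positive integer and $s\ge tL$. Assume that $E,G_1,\dots,G_g$ are disjoint, that $E$ and all $E\cup G_j$ are hereditary, and that $|E|\le t$ and $s\le|G_j|\le2s$. Then
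$$q(G_j)\ge\tfrac1{16}\ \text{ for all }j,\qquad g\le128\Delta.$$

*Proof:* Choose a linear extension $a_1,\dots,a_n$ which starts with $E$, then $G_1$, then $G_2$, and so on. Put $d=|E|$. Let $x_i=|\sqrt{q(a_i)}-\sqrt{w_i}|$ for $i\le d$, and $x_i=0$ for $d<i\le t$. By (3), the mean of $x_1,\dots,x_t$ is at most $\sqrt{\Delta/t}$. Since $w_i\ge1/(et)$ for $i\le t$, concavity gives
$$\sum_{a\in E}\ln q(a)\le-d\ln d+2\sum_{i=1}^t\ln(1+\sqrt{et}\,x_i)\le-d\ln d+tL.$$
Put $y=|G_j|$, so that $y\ge tL\ge d$. Applying (1) to $E\cup G_j$, we find
$$\sum_{a\in G_j}\ln q(a)\ge-(d+y)\ln(d+y)+d\ln d-tL\ge-y\ln(2e^2y).$$
By the arithmetic–geometric mean inequality, $q(G_j)\ge1/(2e^2)>1/16$.

The ranks in $G_j$ exceed $(j-1)s$. For $j>128$, the corresponding $w_i$ therefore sum to at most $2/(j-1)\le1/64$. By the triangle inequality, such a set contributes at least $(\frac14-\frac18)^2=\frac1{64}$ to the left side of (3). Thus $g\le128+64\Delta\le128\Delta$. ∎

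**Theorem 5.1:** There are absolute constants $c_1,c_2>0$ and $n_0$ such that, for $n\ge n_0$ and $2\le\Delta\le n/2$,
$$c_1\Psi\le C(n,\Delta)-(n-\Delta)\le c_2\Psi,\qquad\Psi=\frac n{\Delta\ln\Delta}+\sqrt{\frac n{\ln n}}.$$

*Proof:* For the upper bound put $\Delta_*=\min(\Delta,\sqrt{n/\ln n})$. Then $\Delta_*\le\Psi$ and $\Psi=\Theta(n/(\Delta_*\ln\Delta_*))$. Set aside $\lfloor\Delta-\Delta_*\rfloor$ symbols and give each weight 1. It suffices to reach excess $\Delta_*$ on the remaining $n_1\ge n/2$ symbols with $n_1+O(\Psi)$ comparisons.

If $\Delta_*<30$, then $\Psi=\Theta(n)$ and Theorem 3.1 applies. Otherwise let $b\ge2$ be the largest power of two with $1+9b/\ln b\le\Delta_*$. Then $b=\Theta(\Delta_*\ln\Delta_*)=O(\sqrt{n\ln n})$, so Proposition 4.1 applies to the $n_1$ symbols and gives $|A^*|=O(n/b)$. By Theorem 3.1, another $O(n/b)$ comparisons give excess at most 1 on $A^*$. The weight on the $n_1$ symbols is then at most $Z_{n_1}+1+9b/\ln b\le Z_{n_1}+\Delta_*$. The cost is $n_1+O(n/b)=n_1+O(\Psi)$.

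For the lower bound, consider a strategy which guarantees excess at most $\Delta$ with $m$ comparisons. Let $k$ be the least positive integer with
$$k\ge m-n+Z_n+\Delta.$$
Since $Z_n+1=o(\Psi)$, it suffices to prove $k=\Omega(\Psi)$. Put $t=200k$. If $t>n/20$ we are done, as $\Psi=O(n)$. Otherwise use Lemma 5.1 with $b=n/t$.

Let $q$ be an optimal weight for the resulting order, put $Z=q(A)$, and let $M$ be the number of minimal nodes. There were $n-M$ first defeats, so $K\le m-n+M$. Hence
$$K+(Z-M)\le k,\tag{6}$$
where both terms are non-negative.

Let $M_2$ be the number of free clusters with at least two symbols. By (4), each has weight at least $Z_2=5/4$. Thus $Z\ge M+M_2/4$, and (6) gives $K+M_2\le4k$. There are at most $M\le Z_n+n/2$ free singletons. The number of symbols outside the bound clusters is therefore at most
$$t+4kb+M\le\frac n{20}+\frac n{50}+\frac n2+Z_n<\frac{2n}3.$$

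Put $s=\max(b,tL)$, with $L$ as in Lemma 5.2. Collect the bound clusters greedily into sets $G_1,\dots,G_g$ with sizes in $[s,2s)$, leaving fewer than $s$ symbols. Then
$$n<3(2g+1)s.\tag{7}$$
The sets $G_j$ contain no minimal nodes, so Lemma 5.2 and (6) give $g/16\le Z-M\le k$. By (7), $s>n/(99k)>b$. Consequently $s=tL=200kL$.

Inserting the two bounds $g\le16k$ and $g\le128\Delta$ in (7), we obtain
$$n=O(k^2L),\qquad n=O(k\Delta L).$$
Since $L=O(\ln\Delta)$ and $\Delta\le n$, the first estimate gives $k=\Omega(\sqrt{n/\ln n})$ and the second gives $k=\Omega(n/(\Delta\ln\Delta))$. ∎

**Corollary 5.1:** Let $n\to\infty$.

1. If $|m-n|\le\sqrt{n/\ln n}$, then $R(n,m)=\frac12\ln n-\frac12\ln\ln n+O(1)$.
2. If $m=n+\lceil n^\gamma\rceil$ with fixed $\frac12<\gamma<1$, then $R(n,m)=(1-\gamma)\ln n-\ln\ln n+O(1)$.
3. $R(n,m)-R_n\to0$ if and only if $(m-n)\,(\ln n\ln\ln n)/n\to+\infty$.

*Proof:* We have $R(n,m)\le\ln(Z_n+\Delta)$ exactly when $m\ge C(n,\Delta)$. For fixed $\lambda>0$, take $\Delta$ equal to $\lambda\sqrt{n/\ln n}$, $\lambda n^{1-\gamma}/\ln n$ and $\lambda Z_n$, respectively. Then $\Psi$ is asymptotic to
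$$\Big(1+\frac2\lambda\Big)\sqrt{\frac n{\ln n}},\qquad\frac{n^\gamma}{\lambda(1-\gamma)},\qquad\frac{en}{\lambda\ln n\ln\ln n}.$$
For the first two claims apply Theorem 5.1 with one large and one small $\lambda$. For the third apply it with every $\lambda>0$. ∎

## VI. THE CASE OF RANDOMIZED STRATEGIES

Now let the strategy toss coins, make at most $m$ comparisons in every run, and deliver a predictor $Q$. The ranking and the distribution are fixed before the coins are tossed. Put
$$\tilde R(n,m)=\inf_{\text{strategies}}\ \sup_{\sigma,P}\ \mathbb E\,D(P\|Q).$$
For deterministic strategies this definition gives $R(n,m)$. For a fixed ranking, $\mathbb E\,D(P\|Q)\ge D(P\|\mathbb EQ)$, so always $\tilde R(n,m)\ge R_n$.

Below, $h_2$ is the binary entropy in nats and $\|w\|_p=(\sum_{i\le n}w_i^p)^{1/p}$.

**Theorem 6.1:** For $1\le m\le n$ put $\alpha=m/n$, $\beta=1-\alpha$ and $p=1/\alpha$. Then
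$$-h_2(\beta)\le\tilde R(n,m)-\beta\ln n-\ln\|w\|_p\le h_2(\beta)+o(1)$$
as $n\to\infty$, uniformly in $m$.

*Proof:* We first prove the upper bound. If $m\le n/\ln^2n$, the uniform predictor suffices, since $\|w\|_p\ge1$. Otherwise choose a power of two $b=\Theta(\ln n\sqrt{\ln\ln n})$, and put $k=\lfloor m/(1+c/b)\rfloor$ with $c$ a large constant.

Choose a uniformly random set $B$ of $k$ symbols, apply Proposition 4.1 to it, and sort the resulting set $A^*$. For large $n$ we have $|A^*|\le2k/b^2$, so the sorting costs $O(k/b)$ and the total is at most $m$. The fraction $\alpha'=k/n$ satisfies $0\le\alpha-\alpha'=o(1/\ln n)$.

Let $q$ be the admissible weight on $B$ obtained by adding $r$ to Ryabko's weights on $A^*$. For large $n$,
$$\|r\|_p\le\|r\|_1^\alpha\|r\|_\infty^\beta\le\frac{9b}{\ln b}\Big(\frac{2b^2}k\Big)^\beta\le\frac{9b}{\ln b}\,n^{-\beta/2}.$$
On the other hand, Hölder's inequality gives
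$$\|w\|_p\ge n^{-\beta/2}Z_{\lfloor\sqrt n\rfloor}\ge n^{-\beta/2}\,\frac{\ln n}{2e}.$$
As $b/\ln b=o(\ln n)$, every run has $\|q\|_p\le\nu$, where $\nu=(1+o(1))\|w\|_p\ge1$ does not depend on the run. Deliver
$$Q(a)=\alpha'\,\frac{q(a)^p}{\|q\|_p^p}\ \text{ for }a\in B,\qquad Q(a)=\frac1n\ \text{ for }a\notin B.$$

By convexity it suffices to consider $P=U_T$, where $T$ consists of the $s$ best symbols. The set $T\cap B$ is hereditary in $B$. Its size $J$ is at most $s$ and has mean $\alpha's$. By (1),
$$D(U_T\|Q)\le\Big(1-\frac Js\Big)\ln n+\frac Js\Big(p\ln s+p\ln\nu+\ln\frac1{\alpha'}\Big)-\ln s.$$
Since $p\alpha'\le1$, the mean is at most $(1-\alpha')\ln n+\ln\nu+\alpha'\ln(1/\alpha')$. The upper bound follows.

For the lower bound put $\pi_i=w_i^p/\|w\|_p^p$ and $\pi_{n+1}=0$. Choose $\sigma$ uniformly. Independently choose a size $s$ with probability $s(\pi_s-\pi_{s+1})$, and let $P$ be uniform on the $s$ best symbols. Draw a symbol $X$ from $P$. Its rank $Y$ has distribution $\pi$ and is independent of $\sigma$ and the coins. Because $w_1\cdots w_s=s^{-s}$, the mean entropy of $P$ is
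$$\mathbb E\ln s=\mathbb E\ln(1/w_Y)=\alpha H(\pi)-\ln\|w\|_p.$$
It therefore suffices to show that
$$\mathbb E\ln\frac1{Q(X)}\ge\beta\ln n+\alpha H(\pi)-h_2(\beta).\tag{8}$$

We prove (8) conditionally on the coins and the answers. Then $Q$ is fixed, and may be assumed positive, while $\sigma$ is uniform on the linear extensions of the observed order. Fix a set $V$ of exactly $n-m=\beta n$ undefeated symbols.

For $a\in V$, the function $f_a(i)=\Pr(\sigma(a)=i)$ is non-increasing. Indeed, exchanging a minimal node with the symbol just before it is an injection between linear extensions. Two applications of Chebyshev's inequality for monotone sequences give
$$\Pr(X=a)=\sum_i\pi_if_a(i)\ge\frac1n,\qquad\mathbb E\Big[\ln\frac1{\pi_Y}\,\Big|\,X=a\Big]\le H(\pi).\tag{9}$$
Using an independent coin, define an event $F$ which, given $X=a$, has probability $1/(n\Pr(X=a))$ if $a\in V$ and probability 0 otherwise. Then $\Pr(F)=\beta$, and
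$$\begin{aligned}
\mathbb E\Big[\ln\frac1{Q(X)};F\Big]&=\frac1n\sum_{a\in V}\ln\frac1{Q(a)}\ge\beta\ln(\beta n),\\
\mathbb E\Big[\ln\frac1{\pi_Y};F^c\Big]&\ge\alpha H(\pi),\\
\mathbb E\Big[\ln\frac{\pi_Y}{Q(X)};F^c\Big]&\ge\alpha\ln\alpha.
\end{aligned}$$
The first line follows from concavity and $Q(V)\le1$. The second follows from (9), since $F$ and $Y$ are independent given $X$. The third is Jensen's inequality on $F^c$, combined with $\mathbb E[Q(X)/\pi_Y]=1$. Adding the three lines gives (8). ∎

**Corollary 6.1:** Let $1\le m\le n$, $\beta=1-m/n$ and $n\to\infty$. If $\beta$ stays bounded away from 0, then $\tilde R(n,m)=\beta\ln n+O(1)$. If $\beta\to0$, then
$$\tilde R(n,m)=\ln\frac{n^\beta-1}{e\beta}+o(1),\tag{10}$$
where the fraction is read as $(\ln n)/e$ for $\beta=0$. In particular, $\tilde R(n,m)-R_n\to0$ if and only if $n-m=o(n/\ln n)$.

*Proof:* The case $\beta=0$ is immediate. Otherwise $W=\sum_{i\le n}w_i^p$ satisfies $1\le W\le p/(p-1)=1/\beta$, which gives the first claim.

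If $\beta\to0$, then $\sum_{i\le n}i^{-p}\to\infty$. Using $iw_i\to1/e$ and $p-1\sim\beta$, we get
$$W\sim\frac{1-n^{1-p}}{e(p-1)}\sim\frac{1-n^{-\beta}}{e\beta}.$$
Also $\ln\|w\|_p=(1-\beta)\ln W=\ln W+o(1)$, and (10) follows. With $x=\beta\ln n$, the right side of (10) is $R_n+\ln((e^x-1)/x)+o(1)$. Together with the first claim, this proves the last. ∎

## VII. CONCLUDING REMARKS

The factor $\ln\rho$ gained in Lemma 4.1 is what allows our randomized strategy to reach Ryabko's redundancy with fewer than $n$ comparisons. Leaving $j$ random symbols uncompared costs about $(j/n)\ln n$ nats, so $o(n/\ln n)$ symbols can be spared. Thanks to that factor, the comparisons saved in this way are enough to pay for the shields.

Theorem 5.1 determines the second-order term only up to a constant factor, and Theorem 6.1 leaves a bounded gap when $m/n$ stays away from 0 and 1. We have not determined these constants. Nor do we know whether the lower bound of Theorem 5.1 persists for randomized strategies which must reach excess at most $\Delta$ in every run and are charged their expected number of comparisons.
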